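# TOTALLY ASYNCHRONOUS PARALLEL SUBGRADIENT METHOD FOR NONSMOOTH CONVEX OPTIMIZATION WITH A SIMPLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hishinuma and Iiduka proved weak convergence of a parallel subgradient method in a real Hilbert space when every user hears from every other user at every iteration. We remove this requirement, keeping their assumptions that the subgradients are bounded and a solution exists. The network may be any strongly connected one with doubly stochastic weights, the users may act in any order, and delays may be unbounded, provided that outdated messages are eventually replaced. Under two step-size conditions, which reduce to theirs in the synchronous case, the objective values converge to the minimum. Under a further combinatorial condition on the schedule, the iterates of all users converge weakly to a single solution. Local rules that involve no waiting enforce all three conditions. For a constant step size, we obtain an asymptotic error bound that does not depend on the delays.

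## 1. Introduction

The subject of this paper is the following problem, whose data are divided among $K$ users.

**Problem 1.1.** Given continuous convex functions $f_1,\dots,f_K$ on a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$,

$$
\text{minimize } f(x):=\sum_{i=1}^K f_i(x)\quad\text{subject to } x\in C .
$$

With $P_C$ the projection onto $C$, the parallel subgradient method of Hishinuma and Iiduka [7] is

$$
x^{r+1}:=\frac1K\sum_{i=1}^K P_C\left(x^r-\alpha_r g_i^r\right),\qquad g_i^r\in\partial f_i(x^r). \tag{1.1}
$$

Their main result [7, Theorem 3.6] states that $\{x^r\}$ converges weakly to a solution if one exists, the subgradients at the iterates are bounded, $\sum_r\alpha_r=\infty$, and $\sum_r\alpha_r^2<\infty$. The method needs all-to-all communication and a common iteration counter, and each iteration waits for the slowest user.

All-to-all communication can be replaced by synchronous averaging over a graph [11]. Asynchronous subgradient methods have been analyzed under conditions on the delays and update frequencies [10], and on directed graphs with bounded delays and bounded intervals between updates [13]. For stochastic gradient methods, delays may grow polynomially when the step sizes are matched to them [14]. They may be arbitrary when all users sample the same objective [8].

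The closest results on arbitrary delays with different objectives are those of Mishchenko, Iutzeler, and Malick [9] for a server with workers, and of Wu, Liu, Magnússon, and Johansson [12] for undirected networks. We take from them the design in which the last point received from each user is stored and averaged with a fixed weight. Their analyses use fixed step sizes and Lipschitz continuous gradients, with nonsmooth terms handled by proximity operators. They do not cover subgradient steps, which need not be nonexpansive and whose sizes must tend to zero.

This paper extends [7, Theorem 3.6] to the totally asynchronous model of [5] on a strongly connected network with doubly stochastic weights. Assuming bounded subgradients and the existence of a solution, we prove the following.

- Under step-size conditions (C1) and (C2), the objective values converge to the minimum. Under a further condition (C3) on the schedule, the whole sequence converges weakly to a solution (Theorem 3.7). This contains [7, Theorem 3.6].
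- If users never overwrite a message with an older one, step sizes computed from local stamps satisfy (C1) and (C2), whatever the delays. One storage rule, applied by a single user with positive self-weight, then enforces (C3) (Corollary 4.3).
- Given (C1), condition (C2) is necessary for the method to solve every problem. In finite dimension, (C3) can be replaced by convergence of plain averaging under the same schedule, which is also necessary (Theorem 3.7(iii) and Proposition 4.5).

To our knowledge, convergence of a non-waiting subgradient method to an exact minimizer of a sum of different nonsmooth convex functions has not been proved before without a quantitative or probabilistic restriction on the delays or update frequencies.

The proofs use two classical tools: the backward Markov chain associated with repeated averaging (cf. [6]) and a corrector obtained from a Poisson equation (cf. [4]). The main observation is that averaging points that disagree reduces the squared distance to a solution by their variance. This gain pays for the staleness of the subgradients, however old they are.

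Section 2 describes the model and the tools. Section 3 presents the algorithm and analyzes it for constant and diminishing step sizes. Section 4 verifies the conditions in examples and discusses their necessity. Section 5 concludes with open questions.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, and put $\mathbb N:=\{0,1,2,\dots\}$.

### 2.1. Subdifferentiability and projection

The following facts can be found in [3]. A continuous convex function $h\colon H\to\mathbb R$ is weakly lower semicontinuous, and

$$
\partial h(x):=\{g\in H: h(y)\ge h(x)+\langle g,y-x\rangle\ \ (y\in H)\}
$$

is nonempty for every $x$. If $L\subset H$ is nonempty, closed, and convex, then $P_L$ is nonexpansive and $\operatorname{dist}(\cdot,L)^2$ is convex.

### 2.2. Main problem

Time is counted in *ticks* $n\in\mathbb N$. At tick $n$, one user $i_n$ reads its memory and starts a computation, whose output is denoted by $y_n$. Simultaneous events are listed in any order. The ticks $n<n_0$ are called *initial*.

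**Assumption 2.1.**

- (A1) $C\subset H$ is nonempty, closed, and convex.
- (A2) Each $f_i\colon H\to\mathbb R$ is continuous and convex.
- (A3) User $i$ can evaluate $P_C$ and subgradients of $f_i$.
- (A4) $W=(w_{ij})$ is an irreducible doubly stochastic $K\times K$ matrix. User $i$ receives messages from the users in $J_i:=\{j:w_{ij}>0\}$.
- (A5) For $n\ge n_0$ and $j\in J_{i_n}$, the memory of user $i_n$ at tick $n$ holds the output of a tick $d_j(n)<n$ of user $j$. Moreover, $\min_j d_j(n)\to\infty$ as $n\to\infty$.

Condition (A5) is total asynchrony [5, Chapter 6]. It imposes no rate, and it allows messages to be lost or reordered. Together with (A4), it implies that every user has infinitely many ticks. We call the data $(i_n,d_j(n))$ the *schedule*.

**Problem 2.2.** Under Assumption 2.1, find a point of $X:=\{x\in C:f(x)=f^\star\}$, where $f^\star:=\inf_C f$.

The ticks $d_j(n)$ are the *parents* of $n$. An *$s$-ancestor* of $n$ is a tick reached from $n$ by passing to a parent at most $s$ times, possibly zero times. For $m\ge n_0$, let $m^-$ be the smallest parent of any tick $n\ge m$. By (A5), $m^-\to\infty$. Let $\omega$ be the smallest positive entry of $W$. For a sequence $a=\{a_n\}$, put

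$$
(Qa)_n:=\sum_{j\in J_{i_n}}w_{i_nj}\,a_{d_j(n)}\qquad(n\ge n_0).
$$

The *backward walk* from $n$ is the Markov chain $N_0=n>N_1>\cdots$ that moves from $k\ge n_0$ to $d_j(k)$ with probability $w_{i_kj}$ and stops at an initial tick. We write $\mathbb P_n$ and $\mathbb E_n$ for its law and expectation, and set

$$
\sigma_m:=\min\{l:N_l<m\}\quad(m\ge n_0),\qquad \sigma:=\sigma_{n_0}.
$$

The walk is only a device for the proofs; neither the algorithm nor the schedule is random. By (A5) and induction, the least possible value of $\sigma$ tends to infinity with $n$.

For a nonnegative sequence $a$, define

$$
[a]_m:=\sup_{n}\ \mathbb E_n\sum_{l<\sigma_m}a_{N_l}.
$$

We call $a$ *summable along the schedule* if $[a]_m\to0$ as $m\to\infty$. Since the walk visits each tick at most once, every summable nonnegative sequence has this property.

**Proposition 2.3.** *Let real sequences $a$ and $e$ satisfy $a_k\le(Qa)_k+e_k$ for all $k\ge n_0$. Then, for every $n$ and every stopping time $\tau\le\sigma$,*

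$$
a_n\le\mathbb E_n\Big[a_{N_\tau}+\sum_{l<\tau}e_{N_l}\Big].
$$

*Proof.* The process $a_{N_{t\wedge\tau}}+\sum_{l<t\wedge\tau}e_{N_l}$ is a submartingale, and $\tau$ is bounded. ∎

**Proposition 2.4.** *Let $a$ be summable along the schedule.*

1. *We have $a_n\to0$ and $[a]_{n_0}<\infty$, and $Qa$ is summable along the schedule.*
2. *If $b\ge0$ and $[b]_{n_0}<\infty$, then $\{\sqrt{a_nb_n}\}$ is summable along the schedule.*

*Proof.* We have $a_n\le[a]_n$ and $[a]_{n_0}\le[a]_m+\sum_{n_0\le k<m}a_k$. If $m^-\ge n_0$, then

$$
\mathbb E_n\sum_{l<\sigma_m}(Qa)_{N_l}=\mathbb E_n\sum_{l=1}^{\sigma_m}a_{N_l}\le[a]_{m^-}.
$$

This proves (1). The Cauchy–Schwarz inequality gives $[\sqrt{ab}]_m^2\le[a]_m[b]_{n_0}$, which proves (2). ∎

**Proposition 2.5.** *Let $S$ be an interval of ticks, each of which has an $s$-ancestor smaller than $\min S$. Then the expected number of visits of any backward walk to $S$ is at most $s\omega^{-s}$.*

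*Proof.* From any point of $S$, the walk leaves $S$ within $s$ steps with probability at least $\omega^s$, and it never returns. ∎

Finally, let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. If $(\mathrm{Id}-W+\Pi)v=0$, multiplication by $\Pi$ gives $\Pi v=0$. Hence $Wv=v$, so $v$ is constant by irreducibility, and thus $v=0$. We may therefore define

$$
Z=(z_{ij}):=(\mathrm{Id}-W+\Pi)^{-1}(W-\Pi),\qquad \kappa:=\max_i\sum_j|z_{ij}|.
$$

Multiplying $(\mathrm{Id}-W+\Pi)Z=W-\Pi$ by $\Pi$ gives $\Pi Z=0$, whence

$$
Z=W+WZ-\Pi. \tag{2.1}
$$

The constant $\kappa$ depends only on $W$, and $\kappa=0$ for the weights $W=\Pi$ of (1.1).

## 3. Asynchronous parallel algorithm

The algorithm applies the update of [7, 11] to whatever messages are in memory.

**Algorithm 3.1.**

*Step 0.* For each initial tick $n$, user $i_n$ chooses $x_n\in C$ and performs Step 2. Put $n:=n_0$.

*Step 1.* User $i_n$ averages its stored messages:

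$$
x_n:=\sum_{j\in J_{i_n}}w_{i_nj}\,y_{d_j(n)} .
$$

*Step 2.* With a step size $\lambda_n>0$, user $i_n$ computes and sends

$$
y_n:=P_C(x_n-\lambda_ng_n),\qquad g_n\in\partial f_{i_n}(x_n).
$$

*Step 3.* Increase $n$ by one and return to Step 1.

The sequence $\{x_n\}\subset C$ lists the iterates of all users, so its convergence includes their agreement on the limit. We retain [7, Assumption 3.2], which holds, for example, when the $f_j$ are Lipschitz continuous.

**Assumption 3.2.** There is $M>0$ such that $\|g\|\le M$ for all $g\in\partial f_j(x_n)$, all $j$, and all $n$.

Let $h_j$ be the supremum of the continuous affine minorants of $f_j$ whose slopes have norm at most $M$, and put $h:=\sum_jh_j$. Under Assumption 3.2, each $h_j$ is convex and $M$-Lipschitz on $H$, and

$$
h_j\le f_j,\qquad h_j(x_n)=f_j(x_n),\qquad g_n\in\partial h_{i_n}(x_n). \tag{3.1}
$$

Put $\mu_n:=\lambda_n$ for $n<n_0$. For $n\ge n_0$, define

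$$
\begin{aligned}
\mu_n&:=(Q\lambda)_n,\qquad q_n:=(Q\lambda^2)_n,\qquad v_n:=\sum_jw_{i_nj}\|y_{d_j(n)}-x_n\|^2,\\
\delta_n&:=\sum_jw_{i_nj}\left(|\lambda_{d_j(n)}-\mu_n|+\kappa\,|\mu_{d_j(n)}-\mu_n|\right).
\end{aligned}
$$

Here $\lambda^2:=\{\lambda_n^2\}$, so $\mu_n^2\le q_n$. The number $v_n$ is the variance of the stored messages, and $\delta_n$ measures the mismatch of their step sizes. The following estimate contains no delay.

**Lemma 3.3.** *Suppose that Assumptions 2.1 and 3.2 hold. Let $L\subset C$ be nonempty, closed, and convex, and put $\rho_n:=\operatorname{dist}(x_n,L)$ and $R_n:=\max_{k\le n}\rho_k$. There is a real sequence $U$ such that*

$$
|U_n-\rho_n^2|\le2\kappa M\mu_n\rho_n\qquad(n\in\mathbb N) \tag{3.2}
$$

*and, for $n\ge n_0$,*

$$
U_n\le(QU)_n-\frac{2\mu_n}{K}\big(h(x_n)-h(P_Lx_n)\big)+M^2q_n+2MR_n\delta_n+E_n, \tag{3.3}
$$

*where $E_n:=4(1+\kappa)M\mu_n(\sqrt{v_n}+M\mu_n)$. If $L$ is a singleton, (3.3) also holds with*

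$$
E_n:=2(1+\kappa)M\mu_n(\sqrt{v_n}+M\mu_n)-v_n. \tag{3.4}
$$

*Proof.* Put $\varphi_j(x):=h_j(x)-h_j(P_Lx)$. Then $|\varphi_j(x_n)|\le M\rho_n$. Moreover, $\varphi_j$ is $\ell$-Lipschitz, with $\ell=2M$ in general and $\ell=M$ for a singleton. Define

$$
\bar\varphi:=\frac1K\sum_j\varphi_j,\qquad u_i:=\sum_jz_{ij}\varphi_j,\qquad U_n:=\rho_n^2+2\mu_nu_{i_n}(x_n).
$$

Then (3.2) holds, and (2.1) gives

$$
u_i=\sum_jw_{ij}(\varphi_j+u_j)-\bar\varphi. \tag{3.5}
$$

Fix $n\ge n_0$, and abbreviate $w_j:=w_{i_nj}$ and $d_j:=d_j(n)$. Since $P_Lx_{d_j}\in C$ and $i_{d_j}=j$, the nonexpansivity of $P_C$ and (3.1) yield

$$
\operatorname{dist}(y_{d_j},L)^2\le\|x_{d_j}-\lambda_{d_j}g_{d_j}-P_Lx_{d_j}\|^2\le\rho_{d_j}^2-2\lambda_{d_j}\varphi_j(x_{d_j})+M^2\lambda_{d_j}^2 .
$$

Furthermore,

$$
\rho_n^2\le\sum_jw_j\operatorname{dist}(y_{d_j},L)^2-\theta v_n .
$$

This holds with $\theta=0$ by convexity, and with $\theta=1$ for a singleton by the variance identity. Combining these inequalities with (3.5), evaluated at $x_n$, we obtain

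$$
U_n-(QU)_n\le-2\mu_n\bar\varphi(x_n)+M^2q_n-\theta v_n+2\sum_jw_jB_j,
$$

where

$$
\begin{aligned}
B_j&:=\mu_n(\varphi_j+u_j)(x_n)-\lambda_{d_j}\varphi_j(x_{d_j})-\mu_{d_j}u_j(x_{d_j})\\
&=\mu_n\big[(\varphi_j+u_j)(x_n)-(\varphi_j+u_j)(x_{d_j})\big]+(\mu_n-\lambda_{d_j})\varphi_j(x_{d_j})+(\mu_n-\mu_{d_j})u_j(x_{d_j})\\
&\le(1+\kappa)\ell\mu_n\|x_n-x_{d_j}\|+MR_n\big(|\mu_n-\lambda_{d_j}|+\kappa|\mu_n-\mu_{d_j}|\big).
\end{aligned}
$$

Since $x_{d_j}\in C$, we have $\|y_{d_j}-x_{d_j}\|\le M\lambda_{d_j}$. Hence

$$
\sum_jw_j\|x_n-x_{d_j}\|\le\sqrt{v_n}+M\mu_n .
$$

Substitution proves both forms of (3.3). ∎

### 3.1. Constant step-size rule

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 3.2 hold and $\lambda_n=\lambda>0$ for all $n$. Let $y\in C$, $R:=\max_{k<n_0}\|x_k-y\|$, and $T_n:=\mathbb E_n\sigma$. Then, for $n\ge n_0$,*

$$
\frac1{T_n}\,\mathbb E_n\sum_{l<\sigma}f(x_{N_l})\le f(y)+\frac{K(R+\kappa\lambda M)^2}{2\lambda T_n}+\frac{(2+\kappa)^2}{2}\lambda KM^2. \tag{3.6}
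$$

*Consequently,*

$$
\liminf_{n\to\infty}f(x_n)\le f^\star+\frac{(2+\kappa)^2}{2}\lambda KM^2 .
$$

*Proof.* Apply Lemma 3.3 with $L=\{y\}$. Here $\mu_n=\lambda$, $q_n=\lambda^2$, and $\delta_n=0$. Since

$$
2(1+\kappa)M\lambda\sqrt{v_n}-v_n\le(1+\kappa)^2M^2\lambda^2,
$$

it follows from (3.1), (3.3), and (3.4) that

$$
U_n\le(QU)_n-\frac{2\lambda}K\big(f(x_n)-f(y)\big)+(2+\kappa)^2M^2\lambda^2 .
$$

By (3.2), $U_n\ge-(\kappa\lambda M)^2$ for all $n$, and $U_k\le R^2+2\kappa\lambda MR$ for $k<n_0$. Proposition 2.3 with $\tau=\sigma$ now gives (3.6).

The left side of (3.6) is a convex combination of the values $f(x_k)$ in which each tick has weight at most $1/T_n$. Since $T_n\to\infty$, its lower limit is at least $\liminf_kf(x_k)$. Taking the infimum over $y$ proves the last assertion. ∎

For $W=\Pi$, the error is four times the synchronous bound of [7, Theorem 3.4], whatever the delays.

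Still with $W=\Pi$, suppose that tick $n$ occurs at physical time $t_n$, that the initial ticks occur at time $0$, and that $t_n-t_{d_j(n)}\le\Delta_j$. Proposition 2.3 then gives $t_n\le T_n\cdot\frac1K\sum_j\Delta_j$. Thus the progress in (3.6) is governed by the mean of the $\Delta_j$, whereas (1.1) advances at the pace of the slowest user.

### 3.2. Diminishing step-size rule

Let $\Theta:=\sum_{l=1}^{\sigma}\lambda_{N_l}$ be the total step size collected by the backward walk. Let $D(n)$ be the set of ticks $k\le n$ that are parents of some tick later than $n$. We use the following conditions.

- **(C1)** The sequence $q+\delta$ is summable along the schedule.
- **(C2)** For every $T>0$, $\mathbb P_n(\Theta\le T)\to0$ as $n\to\infty$.
- **(C3)** There is $s\ge1$ such that, for all large $n$ and all $k\in D(n)$, the ticks $n$ and $k$ have a common $s$-ancestor.

Conditions (C1) and (C2) take the places of $\sum_r\alpha_r^2<\infty$ and $\sum_r\alpha_r=\infty$. Condition (C3) bounds a number of generations, not the delay $n-k$. We also say that the schedule *reaches agreement* if every real sequence satisfying $a_n=(Qa)_n$ for all large $n$ converges.

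**Lemma 3.5.** *Suppose that Assumptions 2.1 and 3.2 and (C1) hold and $X\ne\emptyset$. Put $F_n:=f(x_n)-f^\star\ge0$. Then $\{x_n\}$ is bounded, $[\mu F]_{n_0}<\infty$, and $[v]_{n_0}<\infty$.*

*Proof.* Apply Lemma 3.3 with $L=\{z\}$, where $z\in X$. By (3.1), $h(x_n)-h(z)\ge F_n$. We also have $\mu_n^2\le q_n$ and

$$
2(1+\kappa)M\mu_n\sqrt{v_n}\le\tfrac12v_n+2(1+\kappa)^2M^2\mu_n^2 .
$$

Hence (3.3) and (3.4) give a constant $A_1$ such that

$$
U_n\le(QU)_n-\frac2K\mu_nF_n-\frac12v_n+A_1q_n+2MR_n\delta_n .
$$

Since $R_{N_l}\le R_n$, Proposition 2.3 yields

$$
U_n+\mathbb E_n\sum_{l<\sigma}\Big(\frac2K\mu F+\frac12v\Big)_{N_l}\le\max_{k<n_0}U_k+A_1[q]_{n_0}+2MR_n[\delta]_{n_0}.
$$

By (C1) and Proposition 2.4, both brackets on the right are finite and $\mu_n\to0$. In view of (3.2), there is a constant $A_2$ such that, for all $n$,

$$
\rho_n^2+\mathbb E_n\sum_{l<\sigma}\Big(\frac2K\mu F+\frac12v\Big)_{N_l}\le A_2(1+R_n). \tag{3.7}
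$$

Because $R_n$ is nondecreasing, this implies $R_n^2\le A_2(1+R_n)$. Thus $\{R_n\}$ is bounded, and (3.7) gives the remaining assertions. ∎

**Lemma 3.6.** *Under the assumptions of Lemma 3.5, let $L$ be either $\{z\}$ with $z\in X$, or*

$$
L_\epsilon:=\{y\in C:h(y)\le f^\star+\epsilon\}\qquad(\epsilon>0).
$$

*There are numbers $\xi_m\to0$, depending on $L$, such that, for all $n\ge m\ge n_0$ and all stopping times $\tau\le\sigma_m$,*

$$
\operatorname{dist}(x_n,L)^2\le\mathbb E_n\operatorname{dist}(x_{N_\tau},L)^2+\xi_m. \tag{3.8}
$$

*Proof.* The set $L_\epsilon$ is closed and convex and contains $X$. For either choice of $L$, we have $h(x_n)\ge h(P_Lx_n)$. For $L=\{z\}$ this follows from (3.1). For $L=L_\epsilon$, either $P_Lx_n=x_n$ or $h(x_n)>f^\star+\epsilon\ge h(P_Lx_n)$.

Lemma 3.3 therefore gives $U_n\le(QU)_n+e_n$, where

$$
e_n:=M^2q_n+2MR_n\delta_n+4(1+\kappa)M\big(\sqrt{q_nv_n}+Mq_n\big).
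$$

By (C1), Lemma 3.5, and Proposition 2.4(2), $e$ is summable along the schedule. By (3.2), $U_k-\rho_k^2\to0$. Since $N_\tau\ge m^-$, Proposition 2.3 proves (3.8) with

$$
\xi_m:=[e]_m+2\sup_{k\ge m^-}|U_k-\rho_k^2| .
$$

∎

We can now prove the main result.

**Theorem 3.7.** *Suppose that Assumptions 2.1 and 3.2 hold, $X\neq\emptyset$, and (C1) and (C2) are satisfied. The sequence $\{x_n\}$ generated by Algorithm 3.1 has the following properties.*

*(i) It is bounded, $f(x_n)\to f^\star$, and all its weak cluster points belong to $X$. In particular, it converges weakly if the solution is unique.*

*(ii) If (C3) holds, it converges weakly to a point of $X$.*

*(iii) If the schedule reaches agreement and bounded subsets of $C$ are relatively compact (for example, if $\dim H<\infty$), it converges strongly to a point of $X$.*

*Proof.* (i) Boundedness is part of Lemma 3.5. Fix $\epsilon>0$ and $m\ge n_0$. For the walk from $n\ge m$, let $\tau$ be the first $l$ such that $N_l<m$ or $x_{N_l}\in L_\epsilon$. Let $\mathcal B$ be the event $\{x_{N_\tau}\notin L_\epsilon\}$.

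On $\mathcal B$, we have $\tau=\sigma_m$ and, by (3.1), $F_{N_l}>\epsilon$ for all $l<\sigma_m$. Since $\mu_{N_l}\ge\omega\lambda_{N_{l+1}}$, on this event

$$
\sum_{l<\sigma}(\mu F)_{N_l}\ge\epsilon\omega\sum_{l=1}^{\sigma_m}\lambda_{N_l}\ge\epsilon\omega\Big(\Theta-\sum_{k<m}\lambda_k\Big).
$$

Markov's inequality gives, for every $T>0$,

$$
\mathbb P_n(\mathcal B)\le\mathbb P_n\Big(\Theta\le T+\sum_{k<m}\lambda_k\Big)+\frac{[\mu F]_{n_0}}{\epsilon\omega T}.
$$

Letting $n\to\infty$ and then $T\to\infty$, we deduce from (C2) that $\mathbb P_n(\mathcal B)\to0$. By (3.8),

$$
\operatorname{dist}(x_n,L_\epsilon)^2\le\mathbb P_n(\mathcal B)\sup_k\operatorname{dist}(x_k,L_\epsilon)^2+\xi_m .
$$

Letting $n\to\infty$ and then $m\to\infty$ shows that $\operatorname{dist}(x_n,L_\epsilon)\to0$. Now

$$
f^\star\le f(x_n)=h(x_n)\le f^\star+\epsilon+KM\operatorname{dist}(x_n,L_\epsilon),
$$

and $\epsilon$ is arbitrary, so $f(x_n)\to f^\star$. Since $C$ is weakly closed and $f$ is weakly lower semicontinuous, every weak cluster point lies in $X$.

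(ii) For $z\in X$, put $V_n^z:=\|x_n-z\|^2$ and $\Lambda(z):=\limsup_nV_n^z$. Given a bounded real sequence $a$, call a sequence of ticks $n_p\to\infty$ *maximal for $a$* if $a_{n_p}\to\limsup_na_n$. We need two claims.

*Claim 1. Suppose that $\limsup_n(a_n-(Qa)_n)\le0$ and $\{n_p\}$ is maximal for $a$. If $k_p$ is an $s$-ancestor of $n_p$ for each $p$, then $\{k_p\}$ is maximal for $a$.*

By induction, it suffices to treat the case in which $k_p$ is a parent of $n_p$. Condition (A5) gives $k_p\to\infty$. Put $\bar a_p:=\sup_{k\ge n_p^-}a_k$, so that $\bar a_p\to\limsup_na_n$. Then

$$
0\le\omega(\bar a_p-a_{k_p})\le\bar a_p-(Qa)_{n_p}=(\bar a_p-a_{n_p})+\big(a_{n_p}-(Qa)_{n_p}\big).
$$

The right side has upper limit at most zero, which proves the claim.

Claim 1 applies to $a=V^z$, by (3.8) with $m=n$ and $\tau=1$. It also applies to $a_n=\langle x_n,u\rangle$ for any $u\in H$, because $\|x_n-(Qx)_n\|\le M\mu_n\to0$.

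*Claim 2. For every $z\in X$ and every sequence $n_p\to\infty$, there are $s$-ancestors of the $n_p$ that form a maximal sequence for $V^z$.*

Apply (3.8) with $m=n_p+1$ and $\tau=\sigma_m$. For every starting tick $n>n_p$, the tick $N_\tau$ belongs to the finite set $D(n_p)$. Taking the upper limit in $n$, we find $k_p\in D(n_p)$ with

$$
\Lambda(z)\le V^z_{k_p}+\xi_{n_p+1}.
$$

Since $k_p\ge(n_p+1)^-\to\infty$, the sequence $\{k_p\}$ is maximal for $V^z$. By (C3), $n_p$ and $k_p$ have a common $s$-ancestor for large $p$. Claim 1 shows that these ancestors are maximal for $V^z$.

Now let $z$ and $z'$ be weak cluster points of $\{x_n\}$. Both lie in $X$ by (i). Put

$$
a_n:=V_n^z-V_n^{z'}=2\langle x_n,z'-z\rangle+\|z\|^2-\|z'\|^2 .
$$

Start with a sequence that is maximal for $a$. By Claim 2, pass to $s$-ancestors that are maximal for $V^z$, and then to $s$-ancestors of those that are maximal for $V^{z'}$. By Claim 1, the final sequence is maximal for $a$, $V^z$, and $V^{z'}$ simultaneously. Therefore

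$$
\limsup_na_n=\Lambda(z)-\Lambda(z').
$$

Exchanging $z$ and $z'$ shows that $\liminf_na_n$ has the same value, so $\{a_n\}$ converges. Along subsequences converging weakly to $z$ and to $z'$, its limits are $-\|z-z'\|^2$ and $\|z-z'\|^2$, respectively. Hence $z=z'$. The bounded sequence $\{x_n\}$ has just one weak cluster point, and so converges weakly to it.

(iii) For $m\ge n_0$ and $k<m$, the sequence $a_n:=\mathbb P_n(N_{\sigma_m}=k)$ satisfies $a_n=(Qa)_n$ for $n\ge m$. It therefore has a limit $\nu_m(k)$. These limits form a probability distribution on $\{m^-,\dots,m-1\}$, and (3.8) gives

$$
\Lambda(z)\le\sum_k\nu_m(k)\|x_k-z\|^2+\xi_m\qquad(z\in X).
$$

The closure of $\{x_n\}$ is compact. Hence the images of the $\nu_m$ under $k\mapsto x_k$ have a subsequence converging weakly to a probability measure $\nu$. Since $m^-\to\infty$, every point of $\operatorname{supp}\nu$ is a strong cluster point of $\{x_n\}$, and so belongs to $X$. For each $z\in X$, we thus have

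$$
\Lambda(z)\le\int\|x-z\|^2\,d\nu(x),\qquad \|x-z\|^2\le\Lambda(z)\quad(x\in\operatorname{supp}\nu).
$$

By continuity, $\|x-z\|^2=\Lambda(z)$ for every $x\in\operatorname{supp}\nu$. Choosing $z=x\in\operatorname{supp}\nu$ gives $\Lambda(z)=0$, that is, $x_n\to z$. ∎

## 4. Examples

All examples in this section are analytic. The first recovers the theorem of Hishinuma and Iiduka.

**Example 4.1 (synchronous method).** Let $W=\Pi$ and $n_0=K$. Divide the ticks into blocks $\{rK,\dots,rK+K-1\}$, each containing one tick of every user. Let the parents of a tick be the ticks of the preceding block, and use the step size $\alpha_r$ throughout block $r$. With a common initial point, Algorithm 3.1 is (1.1). If (1.1) starts outside $C$, discard its first iterate.

In block $r\geq1$ we have $q_n=\alpha_{r-1}^2$ and $\delta_n=0$, and the walk visits each earlier block exactly once. Thus (C1) and (C2) say precisely that $\sum_r\alpha_r^2<\infty$ and $\sum_r\alpha_r=\infty$, while (C3) holds with $s=1$. Hence Theorem 3.7(ii) contains [7, Theorem 3.6], including the case of nonmonotone step sizes.

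For other schedules we use the following test.

**Lemma 4.2.** *Put $\eta_n:=\sum_jw_{i_nj}|\lambda_{d_j(n)}-\lambda_n|$ for $n\ge n_0$, and $\eta_n:=0$ otherwise. If $\lambda^2+\eta$ is summable along the schedule, then (C1) holds.*

*Proof.* Since $|\mu_n-\lambda_n|\le\eta_n$, we have $\delta\le2(1+\kappa)\eta+\kappa Q\eta$. Also $q=Q\lambda^2$. Apply Proposition 2.4(1). ∎

Call the schedule *ordered* if, for every $i$ and $j\in J_i$, the index $d_j(n)$ is nondecreasing along the ticks of user $i$. A user ensures this by discarding any message older than the one it holds. Attach to each output $y_n$ the *stamp*

$$
c_n:=0\quad(n<n_0),\qquad c_n:=1+\min_jc_{d_j(n)}\quad(n\ge n_0).
$$

Stamps resemble the pulse numbers of a synchronizer [2], but nobody waits for them to advance.

**Corollary 4.3 (arbitrary delays).** *Suppose that Assumptions 2.1 and 3.2 hold, $X\ne\emptyset$, and the schedule is ordered. Let $\{\alpha_r\}$ be positive and nonincreasing, with $\sum_r\alpha_r=\infty$ and $\sum_r\alpha_r^2<\infty$, and put $\lambda_n:=\alpha_{c_n}$.*

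*(a) Conditions (C1) and (C2) hold. Hence $f(x_n)\to f^\star$, and every weak cluster point is a solution.*

*(b) Suppose also that $w_{11}>0$ and that user 1 replaces the stored copy of its own output only when the new output has a larger stamp. That is, if $i_n=1$, then $d_1(n)$ is the earliest tick of largest stamp among the ticks of user 1 before $n$. Then (C3) holds, and $\{x_n\}$ converges weakly to a solution.*

*In (b), orderedness and (A5) need only be assumed for the links other than the one from user 1 to itself.*

*Proof.* If $c_k\ge r$ for all large $k$, then (A5) gives $c_n\ge r+1$ for all large $n$. Thus $c_n\to\infty$.

In (b), this induction does not need (A5) for the self-link of user 1, because the stamp of $d_1(n)$ is at least that of the preceding tick of user 1. The same fact and $c_n\to\infty$ then give (A5) for this link, which is ordered by construction. This proves the last assertion.

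(a) Orderedness and induction show that stamps are nondecreasing along the ticks of each user. Put $\gamma_n:=\max_{k\le n}c_k$. By irreducibility, any $k\le n$ has a $(K-1)$-ancestor that is initial or belongs to user $i_n$. That ancestor has stamp at most $c_n$, and passing to a parent lowers the stamp by at most one. Therefore

$$
\gamma_n-K+1\le c_n\le\gamma_n,\qquad \gamma_n-K\le c_{d_j(n)}\le\gamma_n. \tag{4.1}
$$

Consider the interval $S_r:=\{n\ge n_0:\gamma_n=r\}$. Starting in $S_r$, pass $K$ times to a parent of least stamp, stopping if an initial tick is reached. The resulting tick is initial or has stamp at most $r-K$. By (4.1), it lies below $S_r$. Proposition 2.5 and (4.1) give, for large $m$,

$$
[\lambda^2+\eta]_m\le K\omega^{-K}\sum_{r\ge\gamma_m}\left(\alpha_{r-K}^2+\alpha_{r-K}-\alpha_r\right).
$$

The right side tends to zero, so (C1) follows from Lemma 4.2. Every walk from $n$ meets all the stamps $c_n-1,\dots,0$. Hence $\Theta\ge\sum_{r<c_n}\alpha_r$, which gives (C2).

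(b) The stamps of user 1 start at $0$, increase by at most one from one of its ticks to the next, and tend to infinity. Let $b_r$ be its first tick with stamp $r$. For a tick $k$ of user 1 with stamp $r\ge1$, the parent $d_1(k)$ is $b_r$ if $k\ne b_r$, and $b_{r-1}$ if $k=b_r$.

Let $\gamma_n\ge2K$ and $k\in D(n)$. Since $k\le n$ is a parent of a tick later than $n$, (4.1) shows that $c_k$ and $c_n$ both lie in $[\gamma_n-K,\gamma_n]$. Each of $k$ and $n$ therefore has a $(K-1)$-ancestor that belongs to user 1 and has its stamp in $[\gamma_n-2K+1,\gamma_n]$. From there, at most $2K+1$ steps along the self-link lead to $b_{\gamma_n-2K}$. Thus (C3) holds with $s=3K$, and Theorem 3.7(ii) applies. ∎

No storage rule is needed on an undirected network if each message used is among its sender's latest few. This leaves the relative speeds of the users unrestricted, so the delays $n-d_j(n)$ may still be unbounded.

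To cover prescribed step sizes as well, define *rounds* in the usual way (cf. [5, 9]). Put $m_0:=n_0$, and let $m_{r+1}$ be the least $m$ with $m^-\ge m_r$. Round $r$ is the interval $[m_r,m_{r+1})$.

**Corollary 4.4 (arbitrary speeds).** *Suppose that Assumptions 2.1 and 3.2 hold and $X\ne\emptyset$. Assume the following.*

- *All $w_{ii}$ are positive, and $w_{ij}>0$ if and only if $w_{ji}>0$.*
- *The parent $d_{i_n}(n)$ is the preceding tick of user $i_n$.*
- *For some fixed $B$, each $d_j(n)$ is among the last $B$ ticks of user $j$ before $n$.*

*Then (C3) holds. The sequence $\{x_n\}$ converges weakly to a solution if either the hypotheses of Corollary 4.3(a) hold, or $\{\lambda_n\}$ is nonincreasing and*

$$
\sum_r\lambda_{m_r}=\infty,\qquad\sum_r\lambda_{m_r}^2<\infty. \tag{4.2}
$$

*Proof.* Call a tick $k$ *recent at $t\ge k$* if its user has fewer than $B$ ticks in $(k,t]$. The ticks $n$ and $k\in D(n)$ are both recent at $n$.

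Suppose that ticks $a>b$ belong to different users and are recent at a common time. Replace $a$ by a parent whose user is closer to $i_b$ in the graph of $W$. This parent and $b$ are both recent at $a-1$. After at most $K-1$ such replacements, always applied to the later tick, the two ticks belong to the same user. Fewer than $B$ steps along that user's self-link then lead from the later tick to the earlier one. For large $n$, (A5) ensures that no initial tick is met. Thus (C3) holds with $s=K+B$.

It remains to derive (C1) and (C2) from (4.2). A backward walk cannot skip a round, so

$$
\Theta\ge\sum_{r:\,m_{r+1}\le n}\lambda_{m_{r+1}},
$$

which gives (C2).

By minimality of $m_{r+1}$, the tick $m_{r+1}-1$ has a parent $k<m_r$. This $k$ belongs to $D(n)$ for every other tick $n$ of round $r$. By (C3), for large $r$ every tick of round $r$ therefore has an $s$-ancestor below $m_r$. Proposition 2.5 gives

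$$
[\lambda^2]_{m_r}\le s\omega^{-s}\sum_{t\ge r}\lambda_{m_t}^2\to0 .
$$

Monotonicity gives $\eta_n=(Q\lambda)_n-\lambda_n$, and telescoping along the walk yields $[\eta]_m\le\lambda_{m^-}\to0$. Lemma 4.2 and Theorem 3.7(ii) complete the proof. ∎

With $W=\Pi$ and $B=2$, this includes a server that runs (1.1) without waiting. Whenever a user returns its projected point, the server stores it and sends back the mean of the $K$ stored points.

Finally, two scalar problems show that (C2) and the agreement condition cannot be weakened.

**Proposition 4.5.** *Fix a network and schedule satisfying (A4) and (A5), and step sizes satisfying (C1).*

*(a) If (C2) fails, there is a problem on $H=\mathbb R$, with $X\ne\emptyset$ and Assumption 3.2 satisfied, for which $f(x_n)\not\to f^\star$.*

*(b) If the schedule does not reach agreement, then for $H=C=\mathbb R$ and $f_i=0$ the sequence $\{x_n\}$ fails to converge for suitable initial points, after a possible increase of $n_0$. Increasing $n_0$ affects neither (C1) nor (C2).*

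*Proof.* (a) The sequence $q$ is bounded, and $\omega\lambda_{d_j(n)}^2\le q_n$. So there is $\beta>0$ with $\beta\lambda_k\le1/2$ for every tick $k$ that is a parent. Take $C=[0,1]$, $f_i(x)=\beta x^2/2$, and all initial points equal to $1$. Then

$$
x_n=\mathbb E_n\prod_{l=1}^{\sigma}(1-\beta\lambda_{N_l})\ge\mathbb E_ne^{-2\beta\Theta}\ge e^{-2\beta T}\,\mathbb P_n(\Theta\le T).
$$

Thus $f(x_n)\to0$ implies (C2).

(b) Take a nonconvergent sequence with $a_n=(Qa)_n$ for all large $n$. Increase $n_0$ until this holds for all $n\ge n_0$, and set $x_k:=a_k$ for $k<n_0$. Then $x_n=a_n$ for all $n$. The change of $n_0$ alters only finitely many terms of $q+\delta$ and changes $\Theta$ by a bounded amount. ∎

**Example 4.6.** Agreement can fail even for ordered schedules, as the classical exchange example shows (cf. [5, Section 7.1]). Take $K=2$, $W=\Pi$, $C=\mathbb R$, $f_i=0$, and two different initial values. In phase $r\ge1$, let each user perform $r+1$ ticks, using its own latest output and the other user's last output from the preceding phase.

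Phase $r$ multiplies the difference of the two values by $-(1-2^{-r})$. Since $\prod_r(1-2^{-r})>0$, the sequence does not converge. Hence (C3) cannot simply be omitted from Theorem 3.7(ii), nor the storage rule from Corollary 4.3(b).

## 5. Conclusion and future work

The weak convergence theorem for the parallel subgradient method needs neither synchronous iterations nor all-to-all communication. With bounded subgradients and a nonempty solution set, it holds on strongly connected, doubly stochastic networks under (C1)–(C3). The local rules of Corollary 4.3 enforce these conditions without any bound on delays or relative speeds. For a constant step size, the asymptotic error bound depends on the weights but not on the schedule.

Two questions remain. We do not know whether agreement alone can replace (C3) in infinite-dimensional spaces, as it does in finite dimension. We also do not know the best constant in Theorem 3.4, even for all-to-all weights.
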